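# Identifying the Long-Run Effects of Cross-World Policies That Rarely Intervene

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-world policy assigns treatment using values from the natural world, in which the policy was never run. When treatments affect later covariates, its effect is generally not identified. We ask what can be learned if the policy overrides only a small fraction $\epsilon$ of treatments. This depends on whether the two worlds merge again after an override, and in a finite Markov model the answer is arithmetic. Let $\delta$ be the least mass that must be discarded from the stationary covariate distribution to leave two or more groups of equal mass. We prove that in every compatible structural model the worlds merge in time $O(t_{\rm mix}/\delta)$, with a constant depending only on the number of covariate values. This order is sharp. It follows that, for almost every observed law, the marginal long-run effect of a policy that resumes usual care between overrides is point identified. The remaining uncertainty has worst-case order $\epsilon\min\{1,\epsilon/\delta\}$. We assume no monotonicity or rank preservation.

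## 1 Introduction

A treatment policy usually reads the history that it has itself produced. This remains true of policies that read the treatment a unit is about to receive (Richardson & Robins, 2013), or the whole sequence of such treatments (Díaz et al., 2026). Shift interventions on the treated (Sani et al., 2020) instead read the treatment that would have been given had the policy never started. Weber et al. (2020) extend this to natural values of covariates, call the result a *cross-world policy*, and give graphical conditions for identification.

These conditions fail in the standard longitudinal graph. A covariate that responds to one treatment and guides the next is needed in both worlds, so it is a recanting witness (Avin et al., 2005). Work on counterfactuals in Markov models handles the resulting ambiguity by choosing a mechanism (Oberst & Sontag, 2019), or by computing bounds over a finite horizon (Haugh & Singal, 2023; Lally et al., 2025).

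One might hope that the ambiguity is small when the policy seldom acts. Over a long horizon, this requires the two worlds to come back together between overrides. Fast mixing only says that their *distributions* come together. Whether a given unit's two trajectories do so depends on a joint law that no experiment reveals. Can the observed data nevertheless force them to merge?

We show that they almost always do. The closest earlier result comes from the road colouring problem. Friedman (1990) showed that if a strongly connected automaton cannot be synchronized, its states split into groups of equal stationary weight; see also Kari (2003). Le Jan (1987) proved a related equal-weight property for random diffeomorphisms, and Grimmett & Holmes (2021) study how many trajectories can survive under couplings of a given chain. These results are qualitative and concern mechanisms that are the same in every period. Time bounds in coupling from the past (Propp & Wilson, 1996) concern couplings chosen by the analyst.

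Our main technical result is a quantitative form of Friedman's theorem, which to our knowledge is new. It bounds the merging time under every compatible mechanism, allows the mechanism to change over time, and has optimal dependence on the mixing time and on the distance from an equal split. From it we derive an identifying formula, error bounds and matching counterexamples.

### 1.1 Instances of Policies That Rarely Intervene

The examples of Weber et al. (2020) suggest two things a policy can do between overrides.

- **Resuming policies** let usual care respond to the unit's new state. **Example question:** *What if occasional audits acted on the blood pressure a patient would have had without any audits, while the physician treated as usual on other days?*
- **Replaying policies** repeat the treatment given in the natural world. **Example question:** *What if a few of the ads a user saw had been replaced, and all the others left as they were?*

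A small case shows the issue. Suppose the observed covariates $Z_t$ and treatments $A_t$ are independent fair bits, and the outcome is $\mathbf 1\{A_t=Z_t\}$. With probability $\epsilon$, a resuming policy sets treatment to the natural value of $Z_t$. If $Z_{t+1}=U_t$ for a fresh bit $U_t$, the long-run gain is $\epsilon/2$. If instead $Z_{t+1}=Z_t\oplus A_t\oplus U_t$, each changed treatment toggles whether the worlds agree, and the gain is zero.

Now let $Z_t$ equal one with probability $0.6$. Every mechanism must send both current values to one with probability at least $0.2$. The worlds therefore merge, and the gain is $\epsilon/2+O(\epsilon^2)$.

For a covariate with masses $(0.4,0.35,0.25)$ this simple argument fails, because two copies of the process can be coupled so that they never meet. We will see that the worlds must still merge. The reason is that a single mechanism has to serve all pairs of states at once.

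## 2 Preliminaries

### 2.1 The Longitudinal Model

Covariates take values in a set $\mathcal Z$ of size $n\ge2$, and treatments in a finite set $\mathcal A$. We use the nonparametric structural equation model with independent errors,

$$A_t=G_t(Z_t),\qquad Z_{t+1}=F_t(Z_t,A_t),$$

where $Z_0$ and the random functions $G_0,F_0,G_1,F_1,\dots$ are mutually independent. The outcome in period $t$ is $r(Z_t,A_t)\in[0,1]$. An outcome with its own independent error can be replaced by its conditional mean.

The *observed law* consists of the kernels

$$\pi(a\mid z)=\Pr(G_t(z)=a),\qquad p(z'\mid z,a)=\Pr(F_t(z,a)=z').$$

We assume that they do not depend on $t$ and that $\pi_{\min}=\min_{a,z}\pi(a\mid z)>0$. Any model with these kernels is *compatible*. The joint law of the values of $F_t$, or of $G_t$, is otherwise unrestricted and may change with $t$. If these laws do not change, the model is *homogeneous*.

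### 2.2 Mixing and Advantages

Assume that $P(z,z')=\sum_a\pi(a\mid z)p(z'\mid z,a)$ is irreducible and aperiodic. Let $\nu$ be its stationary law, and take $Z_0\sim\nu$. Let $t_{\rm mix}$ be the least $t$ for which all rows of $P^t$ are within total variation $1/2$ of each other. The rows of $P^{jt_{\rm mix}}$ are then within $2^{-j}$ of each other. We write $\bar P,\bar\nu,\bar t_{\rm mix}$ for the same objects when $\pi$ is replaced by the uniform law on $\mathcal A$.

Let $\psi_0=\sum_{z,a}\nu(z)\pi(a\mid z)r(z,a)$. The *advantage* is

$$D(z,a)=r(z,a)-\psi_0+\sum_{z'}p(z'\mid z,a)h(z')-h(z),$$

where $h$ solves the Poisson equation $\sum_a\pi(a\mid z)D(z,a)=0$ for all $z$. It is determined by $r$ and the observed law. Put $\operatorname{osc}D=\max D-\min D$.

### 2.3 Equipartitions

An *equipartition* of $\nu$ is a partition of $\mathcal Z$ into at least two blocks of equal mass. Define

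$$\delta(\nu)=\min\Big\{1-k\min_i\nu(B_i):\ B_1,\dots,B_k\text{ partition }\mathcal Z,\ k\ge2\Big\}.$$

Then $0\le\delta(\nu)<1$, and $\delta(\nu)=0$ exactly when an equipartition exists. For example, $\delta(0.4,0.35,0.25)=0.2$.

## 3 Identification of Long-Run Effects

We first bound how long the worlds can stay apart, and then translate this into bounds on effects. All proofs are in the Appendix.

### 3.1 Policies That Rarely Intervene: Formal Definitions

Primes denote the policy world, so that $Z'_0=Z_0$ and $Z'_{t+1}=F_t(Z'_t,A'_t)$. Fix a rule $f:\mathcal Z\times\mathcal A\times\mathcal Z\to\mathcal A$. In each period an independent coin calls for an override with probability $\epsilon$, in which case

$$A'_t=f(Z_t,A_t,Z'_t).$$

Otherwise, a resuming policy has $A'_t=G_t(Z'_t)$ and a replaying policy has $A'_t=A_t$. Our upper bounds let $f$ read both versions of the covariate, which Weber et al. (2020) exclude. In our counterexamples it reads only $Z_t$.

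The long-run response is

$$\psi(\epsilon)=\limsup_{T\to\infty}\frac1T\sum_{t<T}E\,r(Z'_t,A'_t),$$

so $\psi(0)=\psi_0$. All results also hold with the limit inferior. The *marginal effect is identified* if $\lim_{\epsilon\downarrow0}(\psi(\epsilon)-\psi_0)/\epsilon$ exists and is the same in all compatible models.

### 3.2 Random Map Representations of the Two Worlds

Between overrides, a resuming policy moves both worlds by the same map $M_t(z)=F_t(z,G_t(z))$. In this subsection, $(M_t)$ is any sequence of independent random maps with $\Pr(M_t(z)=z')=P(z,z')$. We extend it to negative times by independent copies of $M_0$, and call it homogeneous if the maps are identically distributed.

A nearly equal split gives a mechanism that resists merging.

**Proposition 1.** *Let $B_1,\dots,B_k$ attain $\delta=\delta(\nu)$. There is a random map $S$ with $S(z)\sim\nu$ for every $z$ that has the following form. With probability $\delta$ it is constant. Otherwise it sends each $B_i$ to one point of $B_{\sigma(i)}$, where $\sigma$ is a uniform permutation.*

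We show that, up to a factor depending on $n$, no mechanism resists for longer. For an interval $J$ of periods, let $M_J$ be the composition of its maps in time order, and let $\Pi_J$ be the partition of $\mathcal Z$ into the nonempty fibres of $M_J$. Define

$$\rho(J)=E|\Pi_J|,\qquad N(t)=\sup_{|J|=t}\rho(J),\qquad d(J)=E\sum_{B\in\Pi_J}\big|1-\rho(J)\nu(B)\big|.$$

Here $\rho$ counts surviving trajectories, and $d$ measures how unequal the fibres are. Enlarging an interval cannot increase $\rho$, so $N$ is nonincreasing. For $0<\xi\le1/2$, put $u(\xi)=t_{\rm mix}\lceil\log_2(n/\xi)\rceil$.

The first lemma turns the idea of Friedman's weight argument into an inequality: unequal fibres cause further merging.

**Lemma 1.** *If $|J|\ge2t+u(\xi)$ and $J'$ is the final segment of $J$ of length $t$, then*
$$d(J')\le2\big(N(t)-\rho(J)+\xi\big).$$

Only $n-1$ merges are possible, so the fibres must be nearly equal at some time scale.

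**Lemma 2.** *For every integer $T\ge u(\xi)$, there are an integer $T'\in[T,\Lambda T]$ and an interval $J$ of length $5T'$ such that:*

1. *$\rho(J)\ge N(5T')-\xi$;*
2. *$d(J')\le6\xi$ for every final segment $J'$ of $J$ with $T'\le|J'|\le2T'$.*

*One may take $\Lambda=5^{n/\xi}$ in general, and $\Lambda=(n/\xi)^{O(\log n)}$ in the homogeneous case.*

Taking $\xi$ of order $\delta$ would already bound the merging time, but with poor dependence on $\delta$. The next lemma lets us choose $\xi$ independently of $\delta$. It says that the fibre masses lie very close to a fixed lattice.

**Lemma 3.** *There is a nonnegative integer vector $w$ on $\mathcal Z$, with total $1\le q\le Q_n$, that has the following property. For any period, let $J_t$ be the interval of length $t$ ending there. Then*
$$\sum_{t\ge0}E\sum_{B\in\Pi_{J_t}}|w(B)-q\nu(B)|\le K_n\,t_{\rm mix}.$$
*The constants $Q_n,K_n$ depend only on $n$. In the homogeneous case one may take $Q_n=n$ and $K_n=n^{O(\log n)}$.*

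**Theorem 1.** *Suppose $\delta(\nu)>0$. There is a constant $C_n$, depending only on $n$, such that $M_J$ is constant with probability at least $1/4$ for every interval $J$ of length*
$$m=\big\lceil C_n\,t_{\rm mix}/\delta(\nu)\big\rceil.$$
*In the homogeneous case one may take $C_n=n^{O(\log n)}$.*

*Conversely, for every such $\nu$ there are homogeneous sequences, with $t_{\rm mix}=1$ and with arbitrarily large $t_{\rm mix}$, for which no length below $t_{\rm mix}/(4\delta(\nu))$ has this property.*

### 3.3 Identification Criteria and Sharp Bounds

Define the observed-data functional

$$\gamma_f=\sum_{z,a}\nu(z)\,\pi(a\mid z)\,D\big(z,f(z,a,z)\big).\tag{1}$$

This is the usual policy gradient (Sutton et al., 2000) toward the single-world rule that applies $f$ to current values. Let $\bar m$ be the length given by Theorem 1 for $\bar P$.

**Theorem 2.** *The following hold in every compatible model, for all $f$, $r$ and $\epsilon$.*

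*(a) If $\delta(\nu)>0$, the resuming policy satisfies*
$$|\psi(\epsilon)-\psi_0-\epsilon\gamma_f|\le(\operatorname{osc}D)\,\epsilon\min\{1,4m\epsilon\}.$$

*(b) If $\delta(\bar\nu)>0$, the replaying policy satisfies $|\psi(\epsilon)-\psi_0|\le c\,\epsilon$, where $c$ depends only on the observed law. In homogeneous models one may take $c=1+4n^2\pi_{\min}^{-n^2}\bar m$.*

The explicit bounds have the right dependence on both $\epsilon$ and $\delta$. Below we read $\epsilon/0$ as $\infty$.

**Theorem 3.** *Let $\nu$ be a positive law with $\delta=\delta(\nu)\le1/2$. Take $\mathcal A=\{0,1\}$ and $p(\cdot\mid z,a)=\nu$, so that $\bar\nu=\nu$ and both mixing times are one. For each kind of policy, there are $r$, $f$, a kernel $\pi\ge1/4$, and two compatible homogeneous models whose responses differ, for every $0<\epsilon\le1$, by at least*

$$2^{-9}\,\epsilon\min\{1,\epsilon/\delta\}\quad\text{(resuming)},\qquad 2^{-10}\min\{1,\epsilon/\delta\}\quad\text{(replaying)}.$$

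Together these give a complete criterion in terms of the stationary distribution.

**Theorem 4.** *For a positive law $\nu_*$ on $\mathcal Z$, the following are equivalent:*

- *$\nu_*$ has no equipartition.*
- *For every observed law with $\nu=\nu_*$, and all $f$ and $r$, the marginal effect of the resuming policy is identified.*
- *For every observed law with $\bar\nu=\nu_*$, and all $f$ and $r$, the effect of the replaying policy tends to zero with $\epsilon$ in every compatible model.*

*In that case the marginal effect of the resuming policy is (1).*

**Corollary 1.** *For Lebesgue-almost every observed law, $\delta(\nu)$ and $\delta(\bar\nu)$ are positive. Given a rational observed law, it is coNP-hard to decide whether the marginal effects of resuming policies are identified for all $f$ and $r$.*

Theorem 4 does not say that identification fails at every observed law whose $\nu$ has an equipartition. Other features of the transition kernel may still force merging.

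## 4 Conclusion

The observed law can force the two worlds of a cross-world policy to merge, even though it does not determine how they are coupled. For almost every finite Markov law, this identifies the marginal long-run effect of resuming policies in a graph where the graphical criteria fail.

The guarantee is useful when $\epsilon$ is small relative to $\delta/t_{\rm mix}$. Covariates with many rare values can have very small $\delta$, and Theorem 3 shows that the resulting loss is real. We have not determined the best growth of $C_n$, and our model excludes hidden confounding.

## Appendix

### Proofs

Since $E\sum_{B\in\Pi_J}(1-\rho(J)\nu(B))=0$, we have

$$E\sum_{B\in\Pi_J}\big(1-\rho(J)\nu(B)\big)_+=E\sum_{B\in\Pi_J}\big(\rho(J)\nu(B)-1\big)_+=\tfrac12d(J).\tag{2}$$

**Proof of Proposition 1.** In the nonconstant case, draw the image of $B_i$ from $\nu(\cdot\mid B_{\sigma(i)})$. For $x\in B_j$, this case contributes $(1-\delta)\nu(x)/(k\nu(B_j))$ to $\Pr(S(z)=x)$. The contribution does not depend on $z$, and it is at most $\nu(x)$ because $1-\delta=k\min_i\nu(B_i)$. The remainders sum to $\delta$. If $\delta>0$, normalize them to obtain the law of the constant value. ∎

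**Proof of Lemma 1.** Split $J$ into consecutive intervals $J_1,J_0,J'$ with $|J_1|=t$, so that $|J_0|\ge u(\xi)$. Let $\lambda(B)$ be the expected number of points in the image of $M_{J_1}$ that $M_{J_0}$ sends into $B$.

By independence, $\lambda$ is a nonnegative combination of the rows of $P^{|J_0|}$, with total weight $\rho(J_1)\le N(t)\le n$. Each row is within total variation $\xi/n$ of $\nu$. Hence, for every partition of $\mathcal Z$,

$$\sum_B\big(\lambda(B)-\rho(J')\nu(B)\big)_+\le\xi+N(t)-\rho(J').$$

A fibre $B$ of $M_{J'}$ contributes a point to the image of $M_J$ only if one of these points is sent into $B$. Given $M_{J'}$, this has probability at most $\min\{1,\lambda(B)\}$. Therefore

$$\rho(J)\le E\sum_{B\in\Pi_{J'}}\min\{1,\rho(J')\nu(B)\}+\xi+N(t)-\rho(J').$$

By (2), the expectation on the right equals $\rho(J')-d(J')/2$. ∎

**Proof of Lemma 2.** Put $t_j=5^jT$, $N_j=N(t_j)$ and $\Delta_j=N_j-N_{j+1}$. The $\Delta_j$ are nonnegative and sum to less than $n$. So the first index $j_*$ with $\Delta_{j_*}\le\xi$ is at most $n/\xi$.

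Set $T'=t_{j_*}$, and choose $J$ of length $5T'$ satisfying part 1. For $T'\le t\le2T'$ we have $5T'-2t\ge u(\xi)$. Lemma 1 then gives $d(J')\le2(\Delta_{j_*}+2\xi)\le6\xi$, which is part 2.

It remains to bound $j_*$ in the homogeneous case, where $\rho(J)=N(|J|)$. Let $d_j$ be the value of $d$ on intervals of length $t_j$. For $j<j_*$, Lemma 1 gives

$$d_j\le2(\Delta_j+\xi)\le4\Delta_j.$$

Suppose $i<j<j_*$ and $N_i\le\frac32N_j$. Take intervals of lengths $t_i$ and $t_j$ with the same start. Each fibre $B$ of the longer composition is a union of some number $k_B$ of fibres $B'$ of the shorter one, and

$$k_B\le\sum_{B'\subseteq B}(1-N_i\nu(B'))_++N_i\nu(B)\le\sum_{B'\subseteq B}(1-N_i\nu(B'))_++\tfrac32+\tfrac32(N_j\nu(B)-1)_+.$$

If $k_B\ge2$, then $k_B-1\le2(k_B-\frac32)$. So in all cases

$$k_B-1\le2\sum_{B'\subseteq B}(1-N_i\nu(B'))_++3(N_j\nu(B)-1)_+.$$

Summing over $B$, taking expectations and using (2) gives

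$$N_i-N_j\le d_i+\tfrac32d_j\le6(\Delta_i+\Delta_j).$$

The left side is at least $\Delta_{i+1}+\dots+\Delta_{j-1}$. Consequently

$$\Delta_i+\dots+\Delta_j\ge\tfrac76(\Delta_{i+1}+\dots+\Delta_{j-1}).$$

Consider $2g+1$ consecutive indices below $j_*$ on which $N_j$ varies by a factor of at most $3/2$. Applying the last inequality outward from the middle index gives $(7/6)^g\xi\le n$. Such a run therefore has length $O(\log(n/\xi))$. Grouping indices by $\lfloor\log_{3/2}N_j\rfloor$ produces $O(\log n)$ runs. Hence $j_*=O(\log n\cdot\log(n/\xi))$. ∎

**Proof of Lemma 3.** Write $\Psi_t=M_{J_t}$, with $\Psi_0$ the identity. Thus $\Psi_{t+1}$ is $\Psi_t$ preceded by one more independent map. For a row vector $v$, define $(\Psi_tv)(z)=v(\Psi_t^{-1}z)$. We must bound $\sum_tE\|\Psi_t(w-q\nu)\|_1$.

Let $\mathcal F_t$ be generated by the maps in $J_t$. Then

$$E[\Psi_{t+s}v\mid\mathcal F_t]=\Psi_t(vP^s).\tag{3}$$

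In particular, $\Psi_t\nu$ is a martingale in the probability simplex. It is the martingale familiar from voter models and evolving sets (Morris & Peres, 2005). Orthogonality of its increments gives

$$\sum_{t\ge0}E\|\Psi_{t+s}\nu-\Psi_t\nu\|_2^2\le s.\tag{4}$$

*Step 1: choosing $w$.* We find $w$, a number $\kappa>0$ and a probability vector $\mu$ such that

$$\|w-\kappa\mu\|_1\le\tfrac14,\qquad V:=\sum_{t\ge0}E\|\Psi_t(\mu-\nu)\|_2^2<\infty.\tag{5}$$

In general, take $\mu=\nu$, so that $V=0$. Dirichlet's simultaneous approximation theorem gives an integer $1\le\kappa\le(4n)^n$ and integers $w(z)$ with $|w(z)-\kappa\nu(z)|\le1/(4n)$. These integers are nonnegative and sum to $q=\kappa$.

In the homogeneous case, apply Lemma 2 with $\xi=1/48$ and $T=u(\xi)$. It gives a length $L\le n^{O(\log n)}t_{\rm mix}$ at which $d\le1/8$. Let $\Phi$ be an independent composition of $L$ maps. Take $\mu=\Phi\nu$ and $\kappa=N(L)$, and let $w$ be the indicator of the image of $\Phi$.

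Then $\|w-\kappa\mu\|_1$ has mean at most $1/8$, so it is at most $1/4$ with probability at least $1/2$. Also, $(\Psi_t,\Psi_t\circ\Phi)$ has the law of $(\Psi_t,\Psi_{t+L})$. By (4), the mean of $V$ over $\Phi$ is at most $L$. Some realization of $\Phi$ therefore satisfies (5) with $V\le2L$ and $\kappa,q\le n$. Fix that realization. By homogeneity it works for every final period.

*Step 2: the integer vectors $\Psi_tw$ seldom change.* Put $\ell=(n-1)t_{\rm mix}\lceil\log_2(2n)\rceil$. Each coordinate $x$ of $\Psi_{t+\ell}w-\Psi_tw$ is an integer. By (5), it is within $1/2$ of the corresponding coordinate $y$ of $\kappa(\Psi_{t+\ell}\mu-\Psi_t\mu)$. If $x\neq0$, then $|y|\ge|x|/2$. So in all cases $|x|\le4y^2$. Now write

$$\Psi_{t+\ell}\mu-\Psi_t\mu=\Psi_{t+\ell}(\mu-\nu)+(\Psi_{t+\ell}\nu-\Psi_t\nu)-\Psi_t(\mu-\nu).$$

Using (4) and (5), we obtain

$$\sum_{t\ge0}E\|\Psi_{t+\ell}w-\Psi_tw\|_1\le12\kappa^2(2V+\ell).\tag{6}$$

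*Step 3: a contraction.* Fix $H\ge1$, and define the norm $\|v\|_*=\sum_{t<H}E\|\Psi_tv\|_1$. By (3) and Jensen's inequality,

$$\|vP\|_*\le\|v\|_*-\|v\|_1+E\|\Psi_Hv\|_1\le\|v\|_*.$$

Let $R$ be $P^{\ell/(n-1)}$ acting on the $(n-1)$-dimensional space of vectors with sum zero. Its $\ell_1$ operator norm is at most $1/(2n)$, so its eigenvalues have modulus at most $1/(2n)$. The nonleading coefficients of its characteristic polynomial therefore have absolute values summing to at most

$$\big(1+1/(2n)\big)^{n-1}-1<2/3.$$

By the Cayley–Hamilton theorem, $R^{n-1}$ is a combination of lower powers of $R$ with these coefficients, up to sign. No power of $R$ increases $\|\cdot\|_*$. Hence $\|vP^\ell\|_*\le\frac23\|v\|_*$ whenever $v$ has sum zero.

Take $v=w-q\nu$, so that $v-vP^\ell=w-wP^\ell$. By the contraction, (3) and (6),

$$\|v\|_*\le3\|w-wP^\ell\|_*\le36\kappa^2(2V+\ell).$$

Let $H\to\infty$ and insert the values from Step 1. ∎

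**Proof of Theorem 1.** Write $\delta=\delta(\nu)$, and take $w,q$ from Lemma 3. Apply Lemma 2 with

$$\xi=\frac1{48q},\qquad T=\max\big\{u(\xi),\lceil8K_nt_{\rm mix}/\delta\rceil\big\},$$

to obtain $T'$ and $J$. More than $T$ final segments of $J$ have length in $[T',2T']$. By Lemma 3, one of them, $J'$, satisfies

$$E\sum_{B\in\Pi_{J'}}|w(B)-q\nu(B)|\le\delta/8.$$

It also satisfies $d(J')\le1/(8q)$. By Markov's inequality, some realization of $\Pi_{J'}$ has both

$$\sum_B|w(B)-q\nu(B)|<\frac\delta2,\qquad\sum_B|1-\rho(J')\nu(B)|<\frac1{2q}.\tag{7}$$

Let this partition have $k$ blocks. Since $\rho(J')\ge1$, the masses of any two blocks differ by less than $1/(2q)$. Their $w$-weights then differ by less than $1/2+\delta/2<1$. These weights are integers, so they all equal $q/k$, and $k\le q$. Every block therefore satisfies

$$1-k\nu(B)=\frac kq\big(w(B)-q\nu(B)\big)<\delta.$$

By the definition of $\delta$, this forces $k=1$.

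The second inequality in (7) now gives $\rho(J')<3/2$. Hence

$$N(5T')\le\rho(J)+\xi\le\rho(J')+\xi<7/4.$$

So every interval of length at least $5T'$ has a nonconstant composition with probability less than $3/4$. Finally, $5T'\le5\Lambda T\le C_nt_{\rm mix}/\delta$, with $C_n$ as stated.

For the converse, fix an integer $j\ge1$. Let each map be the map $S$ of Proposition 1 with probability $1/j$, and the identity otherwise. The stationary law is $\nu$. Distinct rows of $P^t$ are at distance $(1-1/j)^t$, so $t_{\rm mix}\le j$, and $t_{\rm mix}\to\infty$ as $j\to\infty$. Every nonconstant map permutes the blocks. A composition of $t$ maps is therefore constant with probability at most $t\delta/j\le t\delta/t_{\rm mix}$. ∎

**Proof of Theorem 2.** (a) We use the standard performance difference argument (see Kakade & Langford, 2002). Since $F_t$ is independent of $(Z'_t,A'_t)$,

$$E\,r(Z'_t,A'_t)=\psi_0+E\,D(Z'_t,A'_t)+E\,h(Z'_t)-E\,h(Z'_{t+1}).$$

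The last two terms telescope and vanish from the long-run average. Since $G_t$ is independent of $Z'_t$, we have $E\,D(Z'_t,G_t(Z'_t))=0$. Hence

$$E\,D(Z'_t,A'_t)=\epsilon\,E\,D\big(Z'_t,f(Z_t,A_t,Z'_t)\big).$$

Replacing $Z'_t$ by $Z_t$ on the right gives $\epsilon\gamma_f$, with error at most $\epsilon(\operatorname{osc}D)\Pr(Z_t\ne Z'_t)$.

If $Z_t\ne Z'_t$, there was a last override before period $t$, say in period $t-1-j$, and the following $j$ maps have a nonconstant composition. The coins are independent of the maps. Theorem 1, applied to disjoint intervals, gives

$$\Pr(Z_t\ne Z'_t)\le\epsilon\sum_{j\ge0}(3/4)^{\lfloor j/m\rfloor}=4m\epsilon.$$

(b) The expected outcomes of the two worlds in period $t$ differ by at most $\epsilon+\Pr(Z_t\ne Z'_t)$. Between overrides, both worlds move by $F_t(\cdot,A_t)$. Theorem 1 applies to the maps $F_t(\cdot,U_t)$, where the $U_t$ are independent and uniform on $\mathcal A$.

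Take an interval of length $\bar m$. Condition on the past and on the functions $F_t$ in that interval. Each sequence of natural treatments then has probability at least $\pi_{\min}^{\bar m}$. So, given the past, the composition of the maps $F_t(\cdot,A_t)$ over the interval is constant with probability at least

$$c_0=\tfrac14(|\mathcal A|\pi_{\min})^{\bar m}.$$

The last-override argument gives $\Pr(Z_t\ne Z'_t)\le\epsilon\bar m/c_0$. This proves the first claim.

In a homogeneous model without overrides, $(Z_t,Z'_t)$ is a Markov chain. Treat the diagonal as a single absorbing state, leaving $s=n(n-1)$ transient states. The last-override argument bounds $\Pr(Z_t\ne Z'_t)$ by $\epsilon$ times the sum of their expected absorption times.

We use the following consequence of the all minors matrix tree theorem (Chaiken, 1982). In a chain with $s$ transient states and one absorbing state, each expected absorption time is a ratio of two homogeneous polynomials in the transition probabilities between distinct states. Their coefficients are nonnegative and do not depend on the chain. The numerator has degree $s-1$ and the denominator has degree $s$.

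Each transition probability of our chain lies between $|\mathcal A|\pi_{\min}$ and $|\mathcal A|$ times its value under uniform treatments. Under uniform treatments, Theorem 1 bounds every expected absorption time by $4\bar m$. Each expected absorption time of our chain is therefore at most $4\bar m\,\pi_{\min}^{-s}$. Summing over the $s\le n^2$ states completes the proof. ∎

**Proof of Theorem 3.** Take the blocks and the map $S$ of Proposition 1. Let $b$ be the indicator of the union of the first $\lfloor k/2\rfloor$ blocks, and put

$$r(z,a)=\mathbf 1\{a=b(z)\},\qquad f(z,a,z')=b(z).$$

For the resuming policy, let $G_t$ be a constant function whose value is a fair bit. For the replaying policy, let $G_t$ equal $b$ with probability $3/4$ and $1-b$ otherwise. In both cases $A'_t=A_t$ unless there is an override. Given $(Z_t,Z'_t)$, the probabilities $\beta=\Pr(A'_t\ne A_t)$ and $\theta=\Pr(A'_t=b(Z_t))$ are the following constants.

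| Policy | $\beta$ | $\theta$ |
|---|---|---|
| Resuming | $\epsilon/2$ | $(1+\epsilon)/2$ |
| Replaying | $\epsilon/4$ | $(3+\epsilon)/4$ |

With $y_t=\Pr(b(Z_t)\ne b(Z'_t))$, it follows that

$$E\,r(Z'_t,A'_t)=\theta-(2\theta-1)y_t.\tag{8}$$

In the first model, $F_t$ is a constant function with value drawn from $\nu$. Then $y_t=0$.

In the second model, $F_t(\cdot,0)$ and $F_t(\cdot,1)$ are independent copies of $S$. Both models have the required observed law. Let $x_t$ be the probability that $Z_t$ and $Z'_t$ lie in different blocks. If the two treatments differ, the next states are independent draws from $\nu$. They then lie in different blocks with a probability $x_*\ge(1-\delta)^2(1-1/k)\ge1/8$. Thus

$$x_{t+1}=\beta x_*+(1-\beta)(1-\delta)x_t,$$

and so

$$\lim_tx_t\ge\frac{\beta}{8(\beta+\delta)}\ge2^{-6}\min\{1,\epsilon/\delta\}.$$

A uniform permutation sends two distinct blocks to blocks with different values of $b$ with probability

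$$\frac{2\lfloor k/2\rfloor\lceil k/2\rceil}{k(k-1)}\ge\frac12.$$

Therefore $y_{t+1}\ge(1-\beta)(1-\delta)x_t/2\ge x_t/8$, and $\liminf_ty_t\ge2^{-9}\min\{1,\epsilon/\delta\}$. In (8), the factor $2\theta-1$ equals $\epsilon$ for the resuming policy and is at least $1/2$ for the replaying policy. ∎

**Proof of Theorem 4.** If $\delta(\nu_*)>0$, Theorem 2 gives the other two statements and formula (1). If $\delta(\nu_*)=0$, Theorem 3 contradicts both statements, because its two models have the same $\psi_0$. ∎

**Proof of Corollary 1.** Fix a nonempty proper subset $B$ of $\mathcal Z$ and an integer $2\le k\le n$. The quantity $\nu(B)-1/k$ is a rational function of $(\pi,p)$. It is not identically zero, since every $p(\cdot\mid z,a)$ can be set to the same arbitrary positive law. Its zero set is therefore null. There are finitely many pairs $(B,k)$, and the same argument applies to $\bar\nu$.

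For hardness, take an instance of the NP-complete problem PARTITION, consisting of positive integers with total $X$. Append two integers equal to $2X$, and normalize to obtain $\nu$. The two new atoms each have mass $2/5$. Any equipartition must therefore have exactly two blocks, with one new atom in each. So $\nu$ has an equipartition exactly when the instance has a solution.

Set $\mathcal A=\{0,1\}$, $\pi=1/2$ and $p(\cdot\mid z,a)=\nu$. By Theorem 2(a) and the resuming construction in Theorem 3, all marginal effects are identified exactly when the instance has no solution. ∎
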